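\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Uniform Non-asymptotic Equipartition Properties for IID Sources With Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an independent and identically distributed source with a positive probability mass function (pmf) $p$ on $m\ge2$ letters, let $R_n(\epsilon)$ be the minimum rate, in nats, of fixed rate coding at block length $n$ and error probability $\epsilon$. Let $H_n^*(\epsilon)$ be the largest (if $\epsilon\le1/2$) or smallest (if $\epsilon>1/2$) entropy of a pmf $q$ with $2nD(q\|p)\le[Q^{-1}(\epsilon)]^2$, where $Q$ is the Gaussian tail function. It is shown that
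$n|R_n(\epsilon)-H_n^*(\epsilon)|\le\ln(mn)+5$
for every $p$, every $n\ge1$ and every $\epsilon\in(0,1)$. For every $m$ and $n$, the supremum of the left side over $p$ and $\epsilon$ is at least $\ln(mn)$, so the bound is optimal within five nats per block. The result is derived from non-asymptotic equipartition properties that are uniform over all sources on the alphabet. When $p$ is not uniform and the optimizing pmf is proportional to a positive power of $p$, a second bound is given. It includes the term $-\frac12\ln n$, and its error per block is at most an absolute constant times $\ln(2m/\min\{\sigma,1\})$, where $\sigma^2$ is the information variance of the optimizing pmf.
\end{abstract}

\section{Introduction}

Let $X=\{X_i\}_{i=1}^\infty$ be an independent and identically distributed (IID) source whose alphabet $\X$ has $m\ge2$ letters, each of positive probability. Denote its pmf by $p$ and its entropy by $H(X)$. According to the asymptotic equipartition property, about $e^{nH(X)}$ sequences carry nearly all the probability of $X^n=X_1\cdots X_n$ once $n$ is large. All information quantities below are in nats. We write $H(q)$ for the entropy of a pmf $q$, $D(\cdot\|\cdot)$ for relative entropy, $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $Q=1-\Phi$.

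Yang and Meng \cite{YM} introduced a finite block length version of this property, the non-asymptotic equipartition property (NEP). They used it to bound the minimum rate $R_n(\epsilon)$ of fixed rate coding with error probability $\epsilon$ \cite[Theorem 10]{YM}. The distance between their upper and lower bounds does not vanish when $\epsilon$ is exponentially small. For a fixed source, more accurate results are known for constant $\epsilon$ \cite{Strassen,KV,Hayashi}, sub-exponential $\epsilon$ \cite{SYT,YKE} and exponential $\epsilon$ \cite{Nakiboglu,LK,TGK}.

The error terms in these results, or the block lengths from which they apply, depend on the source. At a given $n$, therefore, they do not guarantee the same accuracy for all sources. The method of types \cite{CK} does give such a guarantee, but it loses a factor of up to $(n+1)^m$ in both the code size and the error probability.

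The purpose of this paper is to establish an NEP that is uniform over all sources on $\X$, loses only a constant multiple of $mn$ in size, and loses nothing in probability. Its consequence for coding is as follows. Define
\begin{equation}\label{eq:Hstar}
H_n^*(\epsilon)=
\begin{cases}
\max\{H(q):2nD(q\|p)\le[Q^{-1}(\epsilon)]^2\},&0<\epsilon\le1/2,\\
\min\{H(q):2nD(q\|p)\le[Q^{-1}(\epsilon)]^2\},&1/2<\epsilon<1.
\end{cases}
\end{equation}
Then, for every $p$, $n$ and $\epsilon$,
\begin{equation}\label{eq:intro}
|R_n(\epsilon)-H_n^*(\epsilon)|\le\frac{\ln(mn)+5}{n}.
\end{equation}
For no $m$ and $n$ can the numerator be replaced by a number smaller than $\ln(mn)$. As an example, for blocks of $1000$ bytes, \eqref{eq:intro} determines the optimal code length within $26$ bits, whatever the IID source and the error probability.

Evaluating a Gaussian tail at the signed square root of twice a relative entropy is a classical device. Non-asymptotic inequalities of this kind were proved for beta, gamma and binomial laws by Alfers and Dinges \cite{AD} and Zubkov and Serov \cite{ZS}, and for some further exponential families by Harremo\"es \cite{Harremoes}. The binomial inequalities, which correspond to $m=2$, are the closest predecessor of our NEP. From that work we borrow the idea of comparing derivatives with respect to the parameter of the family. For a general source the derivative has no closed form, and $-\ln p(X_1)$ has no bound in terms of $m$. We handle both difficulties by writing the derivative as a sum over the boundary of a set, as in the Margulis--Russo formula \cite{Russo}, and counting the terms of that sum.

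Section~\ref{sec:nep} establishes the uniform NEP. Section~\ref{sec:var} refines it by taking the information variance into account. Section~\ref{sec:code} applies both results to fixed rate source coding, proves the optimality of \eqref{eq:intro}, and compares it with earlier bounds.

\section{Uniform NEP With Respect to Entropy}\label{sec:nep}

In this section and the next, $p$ is not uniform. For $\lambda\in(-\infty,1)$, define
\[
p_\lambda(a)=\frac{p^{1-\lambda}(a)}{\sum_{a'\in\X}p^{1-\lambda}(a')},\qquad
z_n(\lambda)=\sgn(\lambda)\sqrt{2nD(p_\lambda\|p)}.
\]
Both $H(p_\lambda)$ and $z_n(\lambda)$ are continuous and strictly increasing in $\lambda$. For $\lambda\ge0$, $D(p_\lambda\|p)$ is the quantity $r_X(\delta(\lambda))$ of \cite{YM}. Call $B\subseteq\X^n$ a \emph{leading set} if $p(x^n)\ge p(y^n)$ whenever $x^n\in B$ and $y^n\notin B$.

Write $[t]^+=\max\{t,0\}$ and $\xi(t)=e^{t^2/2}Q(t)$. We use the following standard inequalities for $t\ge0$:
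\begin{equation}\label{eq:mills}
0<\frac{\phi(t)}{Q(t)}-t\le\min\Big\{1,\frac1t\Big\},\qquad
\frac1{\sqrt{2\pi}(1+t)}\le\xi(t)\le\min\Big\{\frac12,\frac1t\Big\}.
\end{equation}
Since $2\ln m\le m$, they imply
\begin{equation}\label{eq:xi}
-\ln\xi(t)\le\tfrac12\ln(mn)+2\qquad\text{if }t^2\le2n\ln m.
\end{equation}

\subsection{An Interpolating Family of Sources}

Fix $\lambda<1$ and $n\ge1$. Put $q=p_\lambda$, $h=H(q)$, and
\[
\imath(a)=-\ln q(a),\quad \imath_0=\min_a\imath(a)>0,\quad j(a)=\imath(a)-\imath_0,\quad
Y(x^n)=\sum_{i=1}^n\imath(x_i)-nh.
\]
For $\beta\ge0$, let $Z(\beta)=\sum_aq^\beta(a)$ and $q_\beta=q^\beta/Z(\beta)$. Then $q_0$ is uniform, $q_1=q$, and $q_\beta=p$ for $\beta=1/(1-\lambda)$. We also write $q_\beta$ for the product measure on $\X^n$, and $\E_\beta$ for expectation under it. Let $U(\beta)$ and $V(\beta)>0$ be the mean and variance of $\imath$ under $q_\beta$, so that $U'=-V$. Define
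\[
k(\beta)=nD(q\|q_\beta)=n[(\beta-1)h+\ln Z(\beta)],\qquad
w(\beta)=\sgn(\beta-1)\sqrt{2k(\beta)}.
\]
Direct calculation gives $k'=ww'=-\E_\beta Y$, $k''=nV$, and
\begin{equation}\label{eq:tilt}
q_\beta(x^n)=e^{-\beta Y(x^n)-nh-k(\beta)}=q(x^n)\,e^{-(\beta-1)Y(x^n)-k(\beta)}.
\end{equation}
The function $k$ is strictly convex with a double zero at $1$. Hence $w$ is smooth, $w'>0$, and $w(\beta)\to\infty$ as $\beta\to\infty$. For $\beta\le1$ we have $w^2\le2k(0)\le2n\ln m$, so \eqref{eq:xi} applies to $t=|w(\beta)|$.

Let $B$ be a leading set other than $\emptyset$ and $\X^n$, and put
\[
F(\beta)=q_\beta(B),\qquad G(\beta)=\Phi(w(\beta)).
\]
At $\beta=1/(1-\lambda)$ these equal $\Pr\{X^n\in B\}$ and $\Phi(z_n(\lambda))$. We shall compare $F$ and $G$ for all $\beta$ at once.

Let $\partial B$ be the set of triples $(x^n,i,a)$ such that $x^n\in B$ and the sequence $\tilde x^n$, obtained by replacing $x_i$ with $a$, is not in $B$. Each $x^n$ occurs in at most $mn$ triples. To a triple attach the numbers
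\begin{equation}\label{eq:triple}
\Delta=\imath(a)-\imath(x_i),\qquad \eta=Y(x^n)+j(a)=Y(\tilde x^n)+j(x_i).
\end{equation}
As $B$ is a leading set, $0\le\Delta\le j(a)$.

Now $F'=-\sum_i\mathrm{Cov}_\beta(\imath(X_i),1_B)$. Condition on all letters except the $i$th, and express the covariance through two independent copies of that letter. This yields the Margulis--Russo type formula
\begin{equation}\label{eq:russo}
F'(\beta)=\sum_{\partial B}\Delta\,q_\beta(x^n)\,q_\beta(a).
\end{equation}
Let $\mu(\beta)=\max_aq_\beta(a)$, so that $q_\beta(a)=\mu(\beta)e^{-\beta j(a)}$. By \eqref{eq:tilt} and \eqref{eq:russo},
\begin{equation}\label{eq:uv}
F'=e^{-k}\mu u,\quad G'=e^{-k}\mu v,\qquad\text{where}\quad
u(\beta)=e^{-nh}\sum_{\partial B}\Delta e^{-\beta\eta},\quad
v=\frac{w'}{\sqrt{2\pi}\,\mu}.
\end{equation}
The function $u$ is convex. Since $\mu'/\mu=U-\imath_0$, we have
\begin{equation}\label{eq:theta}
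\frac{v'}v=\imath_0-\theta,\qquad\text{where}\quad
\theta=U-\frac{w''}{w'}=U-\frac{k''}{k'}+\frac{k'}{2k},
\end{equation}
the last expression being valid for $\beta\ne1$. The following lemma bounds $\theta$ on both sides.

\begin{lemma}\label{le:theta}
Let $\beta>0$ and $\alpha=\min\{1,\beta\}$.
\begin{enumerate}
\item[(a)] $\theta(\beta)\ge\imath_0$. Consequently, $v$ is non-increasing.
\item[(b)] If $b$ is a real number such that $\E_\alpha[(b-\imath)f^2(\imath)]\ge0$ for all affine functions $f$, then $\theta(\beta)\le b$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By continuity, it suffices to treat $\beta\ne1$. For a real number $b$, put $\kappa=k/n$, $\nu=b-U$, and
\[
J=2\kappa(V+\nu\kappa')-(\kappa')^2 .
\]
Then $J(1)=0$ and $b-\theta=J/(2\kappa\kappa')$. From $\nu'=\kappa''=V$ and $V'=-\E_\beta(\imath-U)^3$ we get
\[
J'=2\nu(\kappa')^2+2\kappa(S+V\kappa'),\qquad S=\E_\beta[(b-\imath)(\imath-U)^2].
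\]
In the basis $1,\ \imath-U$, the quadratic form $f\mapsto\E_\beta[(b-\imath)f^2(\imath)]$ on affine functions has the matrix
$\left(\begin{smallmatrix}\nu&-V\\-V&S\end{smallmatrix}\right)$.

Assume the hypothesis of (b). For $\gamma\ge\alpha$, every letter satisfies
\[
(b-\imath)e^{-\gamma\imath}\ge e^{-(\gamma-\alpha)b}(b-\imath)e^{-\alpha\imath}.
\]
The form is therefore positive semidefinite at all parameters in $[\alpha,\infty)$. There $\nu>0$ and $S\ge V^2/\nu$, so
\[
J'\ge\frac V\nu\,2\kappa(V+\nu\kappa')=\frac V\nu\big(J+(\kappa')^2\big)\ge\frac V\nu J.
\]
Thus $J(\gamma)\exp(-\int_1^\gamma V/\nu)$ is non-decreasing on $[\alpha,\infty)$ and vanishes at $1$. Since $\kappa'(\beta)$ has the sign of $\beta-1$, it follows that $J\kappa'\ge0$ at $\beta$. This proves (b).

For (a), take $b=\imath_0$. The form is then negative semidefinite at every parameter, so $\nu<0$ and $S\le V^2/\nu$. Both inequalities in the last display are reversed, and we obtain $J\kappa'\le0$.
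\end{IEEEproof}

\subsection{NEP for Small Sets}

\begin{theorem}[Uniform NEP for Small Sets]\label{th:small}
For any $\lambda<1$, any $n\ge1$ and any $B\subseteq\X^n$ with
\[
\ln|B|\le nH(p_\lambda)-\ln(mn)-5,
\]
we have $\Pr\{X^n\in B\}\le\Phi(z_n(\lambda))$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:small}]
We may assume that $B$ is a nonempty leading set. Put $L=nh-\ln|B|\ge\ln(mn)+5$. We prove that $F\le G$ on $[0,\infty)$.

By \eqref{eq:tilt}, $|B|=F\,\E_\beta[e^{\beta Y+nh+k}\mid B]$, and $\E_\beta[Y\mid B]=-k'-F'/F$. Jensen's inequality thus gives, for every $\beta$,
\begin{equation}\label{eq:bulk}
L\le\beta\Big(k'+\frac{F'}F\Big)-k-\ln F .
\end{equation}

By \eqref{eq:xi}, $F(0)=e^{-k(0)-L}\le e^{-k(0)}\xi(|w(0)|)=G(0)$. Also $G\to1$ at infinity. Suppose that $F>G$ somewhere. Then $F-G$ attains a positive maximum at some $\beta\in(0,\infty)$, which we fix. By \eqref{eq:uv} and Lemma~\ref{le:theta}(a),
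\begin{equation}\label{eq:max}
F(\beta)>G(\beta),\qquad u(\beta)=v(\beta),\qquad u'(\beta)\le v'(\beta)\le0 .
\end{equation}

Let $\alpha=\min\{1,\beta\}$. Since $u$ is convex, $u'(\alpha)\le0$, and so
\[
u(\alpha)\le u(\alpha)-\alpha u'(\alpha)=e^{-nh}\sum_{\partial B}\Delta(1+\alpha\eta)e^{-\alpha\eta}.
\]
By \eqref{eq:triple}, $0\le\Delta\le[\eta]^++[-Y(x^n)]^+$. Moreover, $(1+t)e^{-t}\le1$ for all $t$, and $t(1+t)e^{-t}\le1$ for $t\ge0$. Each summand is therefore at most $1/\alpha+[-Y(x^n)]^+$. Since $\sum_{\X^n}e^{-Y}=e^{nh}$, Jensen's inequality shows that
\[
\frac1{|B|}\sum_B[-Y]^+\le\ln\Big(\frac1{|B|}\sum_B(1+e^{-Y})\Big)\le\ln(1+e^L)\le L+1.
\]
Combining these bounds, and using $L\ge5$, we get
\begin{equation}\label{eq:usmall}
\alpha u(\alpha)\le mn\,e^{-L}(L+2)\le e^{-5}(L+2)\le L/100 .
\end{equation}
We now treat $\beta\le1$ and $\beta>1$ separately.

\emph{Case 1: $\beta\le1$.} By \eqref{eq:max} and \eqref{eq:usmall}, $\beta w'=\sqrt{2\pi}\,\mu\beta u\le L/30$ at $\beta$. Substitute $F'=\phi(w)w'$ and $F>Q(|w|)$ into \eqref{eq:bulk}. With \eqref{eq:mills} and \eqref{eq:xi}, this gives
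\[
L\le\beta w'\Big(\frac{\phi(|w|)}{Q(|w|)}-|w|\Big)-\ln\xi(|w|)
\le\frac L{30}+\frac{L-5}2+2<L,
\]
a contradiction.

\emph{Case 2: $\beta>1$.} Now $F'(1)\le u(1)\le L/100$. If $F(1)\ge1/8$, then \eqref{eq:bulk} at the point $1$ would give $L\le0.08L+\ln8$, contrary to $L\ge5$. Hence
\begin{equation}\label{eq:F1}
F(1)<1/8 .
\end{equation}

Let $\bar\jmath=\E_1j>0$, and let $T$ be the smallest number such that $T\ge2\bar\jmath$ and $q\{j>T\}\le1/(8n)$. Split the sums over $\partial B$ according to whether $j(a)\le T$ or $j(a)>T$, writing $F'=f_1+f_2$ and $u=u_1+u_2$ respectively. If $\gamma\ge1$ and $j(a)\ge T$, then $\E_\gamma j\le\bar\jmath\le j(a)/2$, and so
\begin{equation}\label{eq:decay}
-\frac{d}{d\gamma}q_\gamma(a)=(j(a)-\E_\gamma j)\,q_\gamma(a)\ge\tfrac12j(a)q_\gamma(a).
\end{equation}
By \eqref{eq:russo}, $f_2(\gamma)\le n\sum_{j(a)>T}j(a)q_\gamma(a)$. Therefore
\begin{equation}\label{eq:f2}
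\int_1^\infty f_2\,d\gamma\le2n\,q\{j>T\}\le\frac14 .
\end{equation}

We next claim that
\begin{equation}\label{eq:int}
\int_1^\infty e^{-k}\mu\,d\gamma\le\frac{18}T .
\end{equation}
Suppose first that $T=2\bar\jmath$. With $\zeta(\gamma)=\mu(1)e^{(\gamma-1)\bar\jmath}$ we have $e^{-k}=(\mu/\zeta)^n\le1$. Hence $e^{-k}\mu\le\min\{\zeta,1/\zeta\}$, and the integral is at most $2/\bar\jmath=4/T$. Suppose next that $T>2\bar\jmath$. By the minimality of $T$, the set of letters $I=\{j\ge T\}$ has $q(I)>1/(8n)$. By \eqref{eq:decay}, $q_\gamma(I)\le q(I)e^{-(\gamma-1)T/2}$. The data processing inequality and $(1-t)\ln(1-t)\ge-t$ then give
\[
D(q\|q_\gamma)\ge q(I)\big((\gamma-1)T/2-1\big).
\]
Thus $k(\gamma)\ge\frac18[(\gamma-1)T/2-1]^+$, and the integral is at most $2/T+16/T$. This proves \eqref{eq:int}.

The function $u_1$ is convex, and $u_1(0)\le mn\,e^{-L}T\le e^{-5}T$. So there is $\gamma_0\in[0,\infty]$ such that $u_1\le e^{-5}T$ on $[0,\gamma_0)$ and $u_1$ is non-decreasing on $[\gamma_0,\infty)$. By Lemma~\ref{le:theta}(a), $u_1-v$ is also non-decreasing on $[\gamma_0,\infty)$.

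If $u_1>v$ at some point of $[\gamma_0,\beta]$, then $F'\ge f_1\ge G'$ on $[\beta,\infty)$. Integrating gives $1-F(\beta)\ge1-G(\beta)$, which contradicts \eqref{eq:max}. Otherwise, $f_1\le G'+e^{-5}Te^{-k}\mu$ throughout $[1,\beta]$. Since $G(1)=1/2$, it then follows from \eqref{eq:F1}, \eqref{eq:f2} and \eqref{eq:int} that
\[
F(\beta)\le\frac18+\frac14+18e^{-5}+G(\beta)-\frac12<G(\beta),
\]
where we used $e^5>144$. This also contradicts \eqref{eq:max}, and Theorem~\ref{th:small} is proved.
\end{IEEEproof}

\subsection{NEP for Large Sets}

For the opposite inequality we need the hypothesis of Lemma~\ref{le:theta}(b). Very rare letters can violate it, but only if the variance is small.

\begin{lemma}\label{le:psd}
Let $r$ be a positive pmf on $\X$, and let $g=-\ln r$ have mean $H(r)$ and variance $\tau^2$ under $r$. Put $y=\ln(mn)+3$ and $d=y-H(r)$. If $n\tau^2\ge d^2/4$, then $\E_r[(y-g)f^2(g)]\ge0$ for all affine $f$.
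\end{lemma}

\begin{IEEEproof}
Note that $d\ge3$. Put $t=[g-y+1]^+$, so that $y-g\ge1-t$. A letter with $t>0$ has probability $e^{-y}e^{1-t}$ and satisfies
\[
0<g-H(r)=d+t-1\le d\,e^{[t-1]^+/3}.
\]
For $t\ge0$ we have $te^{1-t}\le1$ and $te^{1-t}e^{2[t-1]^+/3}\le3e^{-2/3}<2$. Summing over at most $m$ letters gives
\[
\E_rt\le\frac{e^{-3}}n\le\frac12,\qquad
\E_r\big[t(g-H(r))^2\big]\le\frac{2e^{-3}d^2}n\le8e^{-3}\tau^2\le\frac{\tau^2}2 .
\]
Write $f(g)=c_0+c_1(g-H(r))$. Since $f^2\le2c_0^2+2c_1^2(g-H(r))^2$, we obtain $\E_r[tf^2]\le c_0^2+c_1^2\tau^2=\E_rf^2$. Hence $\E_r[(y-g)f^2]\ge\E_r[(1-t)f^2]\ge0$.
\end{IEEEproof}

\begin{theorem}[Uniform NEP for Large Sets]\label{th:large}
For any $\lambda<1$, any $n\ge1$ and any leading set $B$ with
\[
\ln|B|\ge nH(p_\lambda)+\ln(mn)+3,
\]
we have $\Pr\{X^n\in B\}\ge\Phi(z_n(\lambda))$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:large}]
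We may assume that $B\ne\X^n$. Put $y=\ln(mn)+3$ and $t=\min_{x^n\notin B}Y(x^n)$. We prove that $F\ge G$ on $[0,\infty)$.

First, $F(0)\ge e^{-k(0)}\ge G(0)$. Next, there are at most $e^{n\imath_0}\le e^{nh}$ sequences of maximal probability. Thus $B$ contains all of them, and $F\to1$ at infinity. Suppose that $F<G$ somewhere. Then $F-G$ attains a negative minimum at some $\beta\in(0,\infty)$, where
\[
F(\beta)<G(\beta),\qquad u(\beta)=v(\beta)>0,\qquad u'(\beta)\ge v'(\beta).
\]
By \eqref{eq:triple}, $\eta\ge t$ on $\partial B$, so $u'\le-tu$. With \eqref{eq:theta}, this gives $t\le\theta(\beta)-\imath_0<\theta(\beta)$.

Let $\alpha=\min\{1,\beta\}$. We have $F(\alpha)\le e^{-k(\alpha)}$: this is trivial for $\alpha=1$, and otherwise it follows from $F(\beta)<Q(|w(\beta)|)$. On the other hand, $Y\le t$ on $B$, so \eqref{eq:tilt} gives $F(\alpha)\ge e^{y-\alpha t-k(\alpha)}$. Altogether,
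\begin{equation}\label{eq:chain}
y\le\alpha t<\alpha\theta(\beta).
\end{equation}

Put $s^2=n\alpha^2V(\alpha)$ and $d=y-H(q_\alpha)$. Since $Z(\alpha)\ge1$,
\begin{equation}\label{eq:self}
-\ln q_\alpha=\alpha\imath+\ln Z(\alpha)\ge\alpha\imath .
\end{equation}
We derive a contradiction in each of three cases.

\emph{Case 1: $s\ge d/2$.} Apply Lemma~\ref{le:psd} to $r=q_\alpha$. By \eqref{eq:self}, the hypothesis of Lemma~\ref{le:theta}(b) then holds with $b=y/\alpha$. Hence $\alpha\theta(\beta)\le y$, contrary to \eqref{eq:chain}.

\emph{Case 2: $s<d/2$ and $\beta\ge1$.} Here $t\ge y$, and $s^2<y^2/4$ is the variance of $Y$ under $q$. Let $\rho=\beta-1$. Using $e^x\le1+x+\frac12x^2e^{[x]^+}$ and $h-\imath\le y$, we find
\[
k(\beta)=n\ln\E_1e^{\rho(h-\imath)}\le\tfrac12s^2\rho^2e^{\rho y}.
\]
Thus $w(\beta)\le\rho y\,e^{\rho y/2}\le e^{\rho y}-1$, and \eqref{eq:mills} gives $1-G(\beta)\ge e^{-k(\beta)-\rho y}/\sqrt{2\pi}$. By \eqref{eq:tilt} and Chebyshev's inequality,
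\[
1-F(\beta)\le e^{-k(\beta)-\rho y}\,q\{Y\ge y\}\le\tfrac14e^{-k(\beta)-\rho y}.
\]
This contradicts $F(\beta)<G(\beta)$.

\emph{Case 3: $s<d/2$ and $\beta<1$.} Under $q_\beta$, the variable $\beta Y$ has mean $\beta|k'(\beta)|$ and variance $s^2$. Since $F(\beta)<G(\beta)<1/2$, we have $q_\beta\{Y\ge t\}>1/2$. Cantelli's inequality and \eqref{eq:chain} therefore imply
\[
\beta|k'(\beta)|\ge\beta t-s\ge y-s>s .
\]
As $k'(\beta)<0$, \eqref{eq:theta} and \eqref{eq:self} now give
\[
\beta\theta(\beta)\le\beta U(\beta)+\frac{s^2}{\beta|k'(\beta)|}\le H(q_\beta)+s<y,
\]
again contrary to \eqref{eq:chain}. Theorem~\ref{th:large} is proved.
\end{IEEEproof}

\subsection{NEP for the Information Spectrum}

As in \cite{YM}, let $\delta(\lambda)=-\sum_ap_\lambda(a)\ln p(a)-H(X)$. Define
\[
B_\lambda=\Big\{x^n:-\frac1n\ln p(x^n)\le H(X)+\delta(\lambda)\Big\}.
\]
The preceding theorems bound both the size and the probability of this set.

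\begin{theorem}[Uniform NEP for the Information Spectrum]\label{th:spec}
For any $\lambda<1$ and any $n\ge1$,
\begin{equation}\label{eq:count}
nH(p_\lambda)-\ln(mn)-5\le\ln|B_\lambda|\le nH(p_\lambda).
\end{equation}
Furthermore, the following hold for $\lambda'<1$.
\begin{enumerate}
\item[(a)] If $nH(p_{\lambda'})\ge nH(p_\lambda)+\ln(mn)+5$, then $\Pr\{X^n\notin B_\lambda\}\ge Q(z_n(\lambda'))$.
\item[(b)] If $nH(p_{\lambda'})\le nH(p_\lambda)-2\ln(mn)-8$, then $\Pr\{X^n\notin B_\lambda\}\le Q(z_n(\lambda'))$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:spec}]
We have $B_\lambda=\{Y\le0\}=\{x^n:q(x^n)\ge e^{-nh}\}$, which gives the upper bound in \eqref{eq:count}. Suppose the lower bound fails. The proof of Theorem~\ref{th:small} then shows that $F\le G$ everywhere for $B=B_\lambda$. With $t=\min_{x^n\notin B_\lambda}Y(x^n)>0$, \eqref{eq:tilt} yields
\[
\xi(w(\beta))\le e^{k(\beta)}(1-F(\beta))\le e^{-(\beta-1)t}\qquad(\beta\ge1).
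\]
Since $w(\beta)=O(\sqrt\beta)$ as $\beta\to\infty$, this contradicts \eqref{eq:mills}. Parts (a) and (b) follow from \eqref{eq:count} and Theorems~\ref{th:small} and \ref{th:large} applied at $\lambda'$.
\end{IEEEproof}

\begin{remark}
At $\lambda=0$, \eqref{eq:count} says that the number of sequences of probability at least $e^{-nH(X)}$ lies between $e^{nH(X)}/(e^5mn)$ and $e^{nH(X)}$. The threshold $e^{-nH(X)}$ is exact, and $n$ is arbitrary.
\end{remark}

\section{NEP With Respect to Entropy and Information Variance}\label{sec:var}

Let $\sigma_\lambda^2>0$ be the variance of $-\ln p_\lambda$ under $p_\lambda$, and define
\[
\Lambda(\lambda)=\ln\frac{2m}{\min\{\sigma_\lambda,1\}}>1 .
\]
At the price of a logarithmic dependence on $\sigma_\lambda$, the margins in Theorems~\ref{th:small} and \ref{th:large} can be made independent of $n$. For short blocks the proof rests on those theorems. For long blocks it uses the method of \cite{YM}, namely the Berry--Esseen theorem under the tilted pmf.

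\begin{theorem}[Variance Dependent NEP]\label{th:var}
There is an absolute constant $A$ such that the following hold for any $\lambda<1$, any $n\ge1$ and any leading set $B$.
\begin{enumerate}
\item[(a)] If $\ln|B|\le nH(p_\lambda)-\frac12\ln n-A\Lambda(\lambda)$, then $\Pr\{X^n\in B\}\le\Phi(z_n(\lambda))$.
\item[(b)] If $\ln|B|\ge nH(p_\lambda)-\frac12\ln n+A\Lambda(\lambda)$, then $\Pr\{X^n\in B\}\ge\Phi(z_n(\lambda))$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:var}]
Write $\sigma=\sigma_\lambda$, $\Lambda=\Lambda(\lambda)$, $s=\sigma\sqrt n$ and $y=A_0\Lambda$, where $A_0$ is a sufficiently large absolute constant. The positive absolute constants $c$ and $C$ may change from line to line and do not depend on $A_0$.

If $s<2y$, then $\ln n\le2\ln(2A_0\Lambda/\sigma)$, so $\ln(mn)$ is at most an absolute multiple of $\Lambda$. The result then follows from Theorems~\ref{th:small} and \ref{th:large}. From now on assume $s\ge2y$.

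Let $Y_1=\imath-h\ge-\Lambda$. Letters with $\imath\le8\Lambda$ have $|Y_1|\le8\Lambda$. The remaining letters have $0<Y_1\le\imath$, and
\[
\sum_{\imath(a)>8\Lambda}q(a)\,\imath^3(a)\,e^{\imath(a)/2}\le Cme^{-2\Lambda}\le C\sigma^2 .
\]
Hence, for $i=2,3$ and $0\le\tau\le1/2$,
\begin{equation}\label{eq:mom}
\E_1\big[|Y_1|^ie^{\tau|Y_1|}\big]\le C\Lambda^{i-2}\sigma^2e^{8\Lambda\tau}.
\end{equation}
In particular, $\sigma^3\le\E_1|Y_1|^3\le C\Lambda\sigma^2$, so $\sigma\le C\Lambda$.

Evaluate $k$ and $w$ at $\beta=1/(1-\lambda)$, and put $\rho=\beta-1>-1$ and $r=|\rho|$. Then $k=n\ln\E_1e^{-\rho Y_1}$. We claim that
\begin{equation}\label{eq:wrs}
e^{-C\Lambda r}rs\le|w|\le e^{C\Lambda r}rs .
\end{equation}
If $\Lambda r\le c_0$, with $c_0$ a small absolute constant, then Taylor's formula and \eqref{eq:mom} give $2k=r^2s^2(1+O(\Lambda r))$, which proves the claim. Let $\Lambda r>c_0$. As $k$ is monotone on each side of $\beta=1$, the previous case gives $|w|\ge cs/\Lambda$, and the lower bound follows. For the upper bound with $\rho\ge-1/2$, use
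\[
2k\le nr^2\E_1\big[Y_1^2e^{[-\rho Y_1]^+}\big]\le Cr^2s^2e^{8\Lambda r}.
\]
The last step follows from $Y_1\ge-\Lambda$ if $\rho>0$, and from \eqref{eq:mom} otherwise. For $\rho<-1/2$, use $2k/(rs)^2\le8(\ln m)/\sigma^2\le e^{C\Lambda r}$. This proves \eqref{eq:wrs}. By \eqref{eq:mills}, $|\xi'(t)/\xi(t)|\le1/t$, so
\begin{equation}\label{eq:xirs}
e^{-C\Lambda r}\xi(rs)\le\xi(|w|)\le e^{C\Lambda r}\xi(rs).
\end{equation}

Let $W=Y$ if $\rho\ge0$ and $W=-Y$ otherwise. The Berry--Esseen theorem \cite[Section XVI.5]{Feller} states that the distribution function of $W$ under $q$ differs from $\Phi(\cdot/s)$ by at most $3\E_1|Y_1|^3/(\sigma^3\sqrt n)$. This is at most $C\Lambda/s$. For large $A_0$, every subinterval of $[-s,s]$ of length at least $y/2$ therefore contains $W$ with $q$-probability at least $cy/s$. Integration by parts also shows that $\Psi(t)=\E_1[e^{-rW}1_{\{W>t\}}]$ satisfies
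\begin{equation}\label{eq:Psi}
|\Psi(0)-\xi(rs)|\le\frac{C\Lambda}s,\qquad
\Psi(y)\le e^{-ry}\Big(\xi(rs)+\frac{C\Lambda}s\Big).
\end{equation}
We show that, for large $A_0$,
\begin{equation}\label{eq:sandwich}
\Psi(y)<\xi(|w|)<\Psi(-y).
\end{equation}
If $ry\le1$, then \eqref{eq:xirs}, \eqref{eq:Psi} and $r\xi(rs)\le1/s$ give $|\Psi(0)-\xi(|w|)|\le C\Lambda/s$. Both $\Psi(-y)-\Psi(0)$ and $\Psi(0)-\Psi(y)$ are at least $cy/s$, so \eqref{eq:sandwich} holds. If $ry>1$, then $rs>1$, and $c/s\le r\xi(rs)\le1/s$. Using \eqref{eq:Psi} and the mass of the interval $(-y,-y/2]$, we get
\[
\frac{\Psi(y)}{\xi(rs)}\le e^{-ry}(1+C\Lambda r),\qquad
\frac{\Psi(-y)}{\xi(rs)}\ge1-C\Lambda r+c\,ry\,e^{ry/2}.
\]
Since $\Lambda r=ry/A_0$, comparison with \eqref{eq:xirs} again gives \eqref{eq:sandwich}.

Multiply \eqref{eq:sandwich} by $e^{-k}$ and use \eqref{eq:tilt}. For either sign of $\rho$, this yields
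\begin{equation}\label{eq:quant}
\Pr\{Y(X^n)<-y\}<\Phi(z_n(\lambda))<\Pr\{Y(X^n)\le y\}.
\end{equation}
It remains to count the two sets. Under $q$, every interval of unit length contains $Y$ with probability at most $C\Lambda/s$. Hence
\begin{align*}
|\{Y\le y\}|&=e^{nh}\E_1[e^Y1_{\{Y\le y\}}]\le e^{nh+y}\,C\Lambda/s,\\
|\{Y<-y\}|&\ge e^{nh-2y}\,q\{-2y\le Y<-y\}\ge e^{nh-2y}\,cy/s .
\end{align*}
Because $|\ln\sigma|\le C\Lambda$, the logarithms of both sizes are within $A\Lambda$ of $nh-\frac12\ln n$, for an absolute constant $A$. A leading set as in (a) is thus contained in $\{Y<-y\}$, and one as in (b) contains $\{Y\le y\}$. Theorem~\ref{th:var} now follows from \eqref{eq:quant}.
\end{IEEEproof}

\section{Application to Fixed Rate Source Coding}\label{sec:code}

In this section $p$ is any positive pmf on $\X$, uniform or not.

\begin{definition}
For $0<\epsilon<1$, the minimum rate of fixed rate coding of $X^n$ with error probability at most $\epsilon$ is
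\[
R_n(\epsilon)=\min\Big\{\frac1n\ln|B|:\ B\subseteq\X^n,\ \Pr\{X^n\notin B\}\le\epsilon\Big\}.
\]
\end{definition}

The minimum is attained by a leading set. Recall the function $H_n^*(\epsilon)$ from \eqref{eq:Hstar}.

\begin{theorem}\label{th:code}
Let $m\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] For every $p$ and every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:main}
-\frac{\ln(mn)+5}n\le R_n(\epsilon)-H_n^*(\epsilon)\le\frac{\ln(mn)+4}n .
\end{equation}
\item[(b)] With the supremum taken over all positive pmfs on $m$ letters and all $\epsilon\in(0,1)$,
\[
\ln(mn)\le\sup_{p,\epsilon}\,n|R_n(\epsilon)-H_n^*(\epsilon)|\le\ln(mn)+5 .
\]
\item[(c)] Suppose that $p$ is not uniform and $Q^{-1}(\epsilon)=z_n(\lambda)$ for some $\lambda<1$. Then $H_n^*(\epsilon)=H(p_\lambda)$, and
\[
\Big|R_n(\epsilon)-H_n^*(\epsilon)+\frac{\ln n}{2n}\Big|
\le\frac{A+1}n\,\ln\frac{2m}{\min\{\sigma_\lambda,1\}},
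\]
where $A$ is the absolute constant of Theorem~\ref{th:var}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:code}]
Put $z=Q^{-1}(\epsilon)$, and first assume the hypothesis of (c). For any pmf $r$,
\[
0\le D(r\|p_\lambda)=(1-\lambda)\big[D(r\|p)-D(p_\lambda\|p)\big]-\lambda\big[H(r)-H(p_\lambda)\big].
\]
So every $r$ admitted in \eqref{eq:Hstar} has $\lambda[H(r)-H(p_\lambda)]\le0$. For $\lambda=0$ only $r=p$ is admitted. In all cases, $H_n^*(\epsilon)=H(p_\lambda)$.

By Theorem~\ref{th:large}, a leading set of size $\min\{m^n,\lceil e^3mn\,e^{nH(p_\lambda)}\rceil\}$ has error probability at most $\epsilon$. This gives the upper bound in \eqref{eq:main}. Conversely, let $\ln|B|<nH(p_\lambda)-\ln(mn)-5$. By continuity, Theorem~\ref{th:small} applies to $B$ at some $\lambda'<\lambda$. Then $\Pr\{X^n\in B\}\le\Phi(z_n(\lambda'))<1-\epsilon$, which gives the lower bound.

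The same two arguments with Theorem~\ref{th:var} prove (c). Rounding up costs at most $\ln2<\Lambda(\lambda)$ when the size threshold in Theorem~\ref{th:var}(b) is at least $1$. This is always so: in the proof of that theorem, the threshold is at least $e^3mn\,e^{nh}$ when $s<2y$, and at least $|\{Y\le y\}|\ge1$ otherwise.

To finish (a), let $p_{\max}$ be the largest letter probability, let $m_0$ be the number of letters having it, and let $\bar p$ be the uniform pmf. For non-uniform $p$, the range of $z_n$ is the interval $(z_-,z_+)$, where
\[
z_-=-\sqrt{2n\ln\frac1{m_0p_{\max}}},\qquad z_+=\sqrt{2nD(\bar p\|p)} .
\]
For uniform $p$, both numbers are $0$.

If $z\ge z_+$, then $H_n^*(\epsilon)=\ln m\ge R_n(\epsilon)$. For non-uniform $p$, the lower bound in \eqref{eq:main} follows from $R_n(\epsilon)\ge R_n(Q(z_n(\lambda)))$ by letting $\lambda\uparrow1$. For uniform $p$, it holds because an admissible set has at least $m^n/2$ elements.

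The remaining case is $z\le z_-$ with $z<0$. Here $1-\epsilon\le e^{-z^2/2}\le(m_0p_{\max})^n$, so an optimal set consists of sequences of maximal probability, and
\[
e^{nR_n(\epsilon)}=\big\lceil\xi(|z|)\,e^{-z^2/2}p_{\max}^{-n}\big\rceil .
\]
Every pmf $r$ satisfies $H(r)+D(r\|p)\ge-\ln p_{\max}$. Equality holds for pmfs supported on the most probable letters, and their entropies fill $[0,\ln m_0]$. Therefore
\[
nH_n^*(\epsilon)=[-n\ln p_{\max}-z^2/2]^+ .
\]
The upper bound in \eqref{eq:main} is now immediate. The lower bound is trivial if $H_n^*(\epsilon)=0$. Otherwise $z^2\le2n\ln m$, and it follows from \eqref{eq:xi}. This proves (a) and the upper bound in (b).

For the lower bound in (b), consider the pmfs
\[
r_\tau=\Big(1-\tau,\frac\tau{m-1},\dots,\frac\tau{m-1}\Big).
\]
Take $p=r_t$ and $\epsilon=1-(1-t)^n$, so that $R_n(\epsilon)=0$, and let $t\downarrow0$. Then $z^2/2\sim\ln(1/t)$, while $nD(r_\tau\|p)\sim n\tau\ln(1/t)$ for fixed $\tau\in(0,1)$. So each $r_\tau$ with $\tau<1/n$ is eventually admitted in \eqref{eq:Hstar}, and
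\[
\liminf_{t\downarrow0}\,nH_n^*(\epsilon)\ge\sup_{0<\tau<1/n}nH(r_\tau).
\]
For $n=1$, the right side is $\ln m$. For $n\ge2$, letting $\tau\uparrow1/n$ shows that it is at least
\[
\ln n+(n-1)\ln\frac n{n-1}+\ln(m-1)\ge\ln\big(2n(m-1)\big)\ge\ln(mn).
\]
Theorem~\ref{th:code} is proved.
\end{IEEEproof}

\begin{remark}
The table shows the distance between the upper and lower bounds on $R_n(\epsilon)$ in the four special cases of \cite[Theorem 10]{YM}. The implied constants depend on the source.
\begin{center}
\begin{tabular}{ll}
\hline
Error probability & Distance between the bounds\\
\hline
exponentially small & $\Theta(1)$\\
$n^{-\alpha/2}e^{-n^\alpha}$, $0<\alpha<1$ & $O(n^{-(1+\alpha)/2}+n^{-(1-\alpha)})$\\
$n^{-\alpha}/\sqrt{\ln n}$, $\alpha>0$ & $O((n\ln n)^{-1/2})$\\
constant & $O(n^{-1}\ln n)$\\
\hline
\end{tabular}
\end{center}
In \eqref{eq:main}, the distance is $(2\ln(mn)+9)/n$ in all four cases and for all sources. For a fixed non-uniform source, Theorem~\ref{th:code}(c) reduces it to $O(1/n)$, uniform over $\lambda$ in any compact subset of $(-\infty,1)$.
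\end{remark}

\begin{remark}
For a fixed source, accuracy $O(1/n)$ is known for constant error probability \cite{Strassen,KV} and for exponential error probability \cite{TGK}. Related results for hypothesis testing appear in \cite{Nakiboglu,LK,YKE}. Theorem~\ref{th:code}(c) adds that the source enters the error term only through $\ln m$ and $\ln\sigma_\lambda$. We have not evaluated $A$. For constant $\epsilon$ and a fixed non-lattice source, the coefficient of $1/n$ is itself known \cite{Strassen,Hayashi}. That expansion is more precise than Theorem~\ref{th:code} as $n\to\infty$ with $p$ and $\epsilon$ fixed.

Parts (a) and (b) concern the accuracy that can be guaranteed at a given $n$ for all $p$ and $\epsilon$. The earlier tools known to us for this purpose are the method of types \cite{CK} and Chebyshev's inequality under the tilted pmf \cite{SGB}. Their losses in $nR_n(\epsilon)$ can be of order $m\ln n$ and $\sqrt n\ln m$ respectively, and both also perturb $\epsilon$.
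\end{remark}

\begin{remark}
The error of order $\ln(mn)$ reflects a jump in $R_n$ itself. In the example used for (b), $\epsilon\ge nt(1-t)^{n-1}$. Halving $\epsilon$ therefore forces at least $n(m-1)/2\ge mn/4$ further sequences into the code. Thus $nR_n$ rises from $0$ to more than $\ln(mn/4)$, while the change in $Q^{-1}(\epsilon)$ tends to $0$ as $t\downarrow0$.
\end{remark}

\end{document}
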